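\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\poly}{\mathrm{poly}}

\title{Non-negative Matrix Factorization with Dependent Weights\\ in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Provable algorithms for non-negative matrix factorization rely on data points that involve very few features, on weights that are independent or nearly so, or on an initial guess close to the answer. We show that none of these is needed. Our algorithm recovers any feature matrix with linearly independent columns, in polynomial time and without a warm start, for a nonparametric class of weight distributions. The weights may be strongly correlated, and each data point may use a constant fraction of the features, or even all of them. Apart from conditions on the marginals, we ask that the non-zero weights vary smoothly and that the data fill out each facet of the feature cone. The algorithm tolerates inverse-polynomial adversarial noise. The analysis turns integration by parts into a constant-degree certificate that the true facets are the only sharp edges of the data.
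\end{abstract}

\section{Introduction}

Non-negative matrix factorization (NMF) writes a data matrix $Y\in\R^{m\times N}$ as $Y\approx AX$, where the columns of $A\in\R^{m\times n}$ are \emph{features} and $X\ge0$ holds the \emph{weights}. The problem is hard in the worst case \cite{AGKM12}. It is therefore often studied in the generative model $y=A^*x+\nu$, with random weights $x$ and noise $\nu$, where the task is to recover $A^*$.

Li, Liang and Risteski \cite{LLR16} proved that alternating updates solve this task for every $A^*$ with linearly independent columns. They need two further hypotheses: the coordinates of $x$ are independent, and the algorithm starts near $A^*$. Independence is a poor description of most applications, since topics in documents and materials in images come in related groups. Li and Liang \cite{LL17} allowed correlations but kept the warm start. Moment methods need no warm start, but they rely on independence or on a particular prior. This leaves a basic question. Can the features be found from scratch when the weights depend on each other in an unknown way, and every data point is a mixture of many features?

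This paper gives a positive answer for a broad class of distributions.

\textbf{Overview of main results.}
We give an algorithm that recovers $A^*$ to accuracy $\epsilon$ with polynomially many samples and operations. The only condition on $A^*$ is linear independence. The weight distribution is unknown and need not belong to a parametric family. It must be smooth in its non-zero coordinates, and it must meet the boundary of the orthant in one of two ways.

In the first, weights are sometimes exactly zero. Each feature may then be present with any probability $\theta$ from $1/\poly(n)$ to $0.99$. For example, if the sets of present features are pairwise independent, their higher-order dependence can be arbitrary. Strong correlations are also covered, including ones that give the correlation matrix an eigenvalue of order $n$.

In the second, no weight is ever zero, but the density stays positive up to the boundary. There is then neither sparsity nor independence, and it is non-negativity that identifies the features.

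The first result holds for signed weights too. It gives a polynomial-time algorithm for learning a dictionary of full column rank from smooth mean-zero coefficients, under any support distribution in which the features have comparable frequencies and none is nearly always accompanied by another.

\textbf{Technical contribution.}
A row of $(A^*)^\dagger$ is a direction in which the data have a sharp edge. We measure sharpness with a polynomial that is small on the data but has a large derivative at the edge. Integration by parts shows that a direction can be sharp, with the data at the edge spanning a whole hyperplane, only if it is close to a row of $(A^*)^\dagger$. The inequality behind this is a positive semidefinite quadratic form in the test function. It is thus automatically a sum of squares, however complicated the distribution is, and so it also holds for a semidefinite relaxation. We round the relaxation to obtain a warm start. One round of ReLU decoding and updating then gives high accuracy.

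\textbf{Organization.}
Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:problem} states the assumptions and Section~\ref{sec:algo} the algorithm. Section~\ref{sec:simple} explains the ideas on a special case, and Section~\ref{sec:general} gives the general theorem. All proofs are in the appendix.

\section{Related work}\label{sec:related}

\textbf{Non-negative matrix factorization.}
Separable instances, in which every feature appears on its own, can be solved in polynomial time \cite{AGKM12}. Ge and Zou \cite{GZ15} instead intersect faces of the cone. They detect a face through a data point lying in the convex hull of other points of that face, which suits faces of small dimension. Much weaker geometric conditions give identifiability, such as sufficient scattering \cite{FHS18,BGS25} and the facet-based conditions of Abdolali and Gillis \cite{AG21}. Those guarantees concern global optima of non-convex programs, or use facet enumeration. Our condition (B1) is a quantitative relative of the conditions in \cite{GZ15,AG21}.

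\textbf{Topic modeling and ICA.}
Moments recover $A^*$ when the weights are independent \cite{FJK96}, Dirichlet \cite{AFH12}, or uniform on a simplex \cite{AGR13}. In each case a known combination of moments is a diagonal tensor, and we have no such identity. Plumbley \cite{Plu02} observed that independent non-negative sources are identified by their mass near zero. Condition (B2) is in the same spirit.

\textbf{Dictionary learning.}
Square dictionaries can be learned when the supports are i.i.d.\ \cite{SWW12,SQW17}. The sum-of-squares algorithms of \cite{BKS15,MSS16} allow overcomplete dictionaries and some dependence. They require that mixed moments be small and that moments of non-square monomials vanish. Awasthi and Vijayaraghavan \cite{AV18} pose the problem of arbitrary supports, and solve it for incoherent overcomplete dictionaries when part of the sample has random supports. We need no such part, but we treat only full column rank.

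\textbf{Borrowed tools.}
Our rounding adapts the spectral constraints and Gaussian contractions of Ma, Shi and Steurer \cite{MSS16}. Polynomials that isolate a narrow interval are used in list-decodable regression \cite{KKK19,RY20}, where a certificate of anti-concentration is a hypothesis. Integration by parts with the factor $x_j^2$ comes from score matching for non-negative data \cite{Hyv07}. Our update is a weighted form of the $\ell_1$ programs of \cite{SWW12}, analyzed with a small-ball condition in the sense of \cite{Men15}.

\section{Problem definition and assumptions}\label{sec:problem}

The columns of $Y$ are $y_\ell=A^*x^{(\ell)}+\nu_\ell$ for $\ell\in[N]$. The $x^{(\ell)}$ are independent copies of a random vector $x\in[-1,1]^n$, with $n\ge2$. NMF is the case $x\ge0$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $t_+=\max\{t,0\}$, and $t_-=(-t)_+$. The assumptions involve a frequency $\theta\in(0,1]$, which may depend on $n$, and a constant $K\ge1$.

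\begin{itemize}
\item[(\textbf{A1})] $A^*$ has rank $n$.
\item[(\textbf{A2})] For all $i$ and $t\in(0,1]$, we have $\E[x_i^2]\ge\theta/K$ and $\Pr[0<|x_i|\le t]\le K\theta t$.
\item[(\textbf{A3})] For every continuously differentiable $f:\R^n\to\R$,
\[
\sum_{j=1}^n\big(\E[x_j^2\,\partial_jf(x)]\big)^2\le K\theta\,\E[f(x)^2].
\]
\end{itemize}
We assume one of the following two boundary conditions.
\begin{itemize}
\item[(\textbf{B1})] Exact zeros: for all $i$ and all $v$ with $v_i=0$ and $\E\ip vx^2=\theta$,
\[
\E\big[\one\{x_i=0\}\min\{\ip vx^2,1\}\big]\ge\theta/K.
\]
\item[(\textbf{B2})] Hard edges: $\theta=1$ and all $x_i>0$ almost surely. Given the other coordinates, $x_i$ has density at least $1/K$ on $[0,1/K]$. Also $\E|\ip vx|\ge(\E\ip vx^2)^{1/2}/K$ for all $v$.
\end{itemize}
The noise is adversarial.
\begin{itemize}
\item[(\textbf{N})] $\|\nu_\ell\|\le\rho\,\sigma_{\min}(A^*)$ for all $\ell$. The noise may depend on the whole sample.
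\end{itemize}
The algorithm is given $n$, $K$, $\theta$, and which boundary condition holds.

\textbf{Remarks.}
(\textbf{A2}) concerns one coordinate at a time. It says that the features have comparable frequencies, as in the main theorem of \cite{LLR16}, and that non-zero weights do not pile up next to zero.

(\textbf{A3}) bounds the Fisher information of the non-zero weights. The factor $x_j^2$ vanishes at zero, so the condition does not restrict how the zeros of different coordinates depend on each other. It is also preserved by arbitrary mixtures. It cannot simply be dropped. Let $y=(1,a,b)$, where $a,b$ are independent fair bits. Both $(a,1-a,b)$ and $(a,b,1-b)$ are weight vectors for $y$ that satisfy (\textbf{A2}) and (\textbf{B1}), and their feature matrices differ.

(\textbf{B1}) says that the data points lacking feature $i$ spread over the whole facet $\{x_i=0\}$. Suppose instead that some $\ip vx$, with $v\ne0$ and $v_i=0$, vanishes whenever $x_i$ does. If the non-zero weights are bounded away from zero, adding a small multiple of $\ip vx$ to $x_i$ gives a second factorization with the same supports. So a condition of this kind is needed for identifiability. Proposition~\ref{prop:examples} derives it from pairwise statistics. (\textbf{B2}) is its counterpart for weights without zeros.

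\section{Main algorithm}\label{sec:algo}

The algorithm first whitens the data. Up to a small error, this produces samples of $z=Bx\in\R^n$, where $B$ is unknown and $\E[zz^\top]=\theta I$. The normalized rows $w_1,\dots,w_n$ of $B^{-1}$ are called \emph{decoders}, since $\ip{w_j}z$ is a positive multiple of $x_j$. The algorithm finds them one at a time.

For a function $H:\R\to\R$, define
\[
q_H(u)=\theta^{-1}\E\big[H(\ip uz)^2\big],\qquad
M_H(u)=\theta^{-1}\E\big[H'(\ip uz)\,zz^\top\big].
\]
We call $H$ a \emph{probe of level $\kappa$} if
\begin{equation}\label{eq:probe}
q_H(w_j)\le\kappa^2\quad\text{and}\quad M_H(w_j)\succeq I-w_jw_j^\top\qquad\text{for all }j.
\end{equation}
We use two explicit probes, given in Lemma~\ref{lem:probe}. The first, $H$, is a polynomial of constant level $\kappa$ and constant degree $D\ge3$. The second, $F$, has inverse-polynomial level $\tau$. A hat on $q$, $M$ or $\E$ denotes the average over the whitened sample.

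A \emph{pseudo-measure} is a linear functional $\pE$ on polynomials in $u\in\R^n$ of degree at most $2D$ such that $\pE[p^2]\ge0$ and $\pE[(\|u\|^2-1)p]=0$ whenever the degrees allow. Given a list $\cL$ of $n-k$ decoders found so far, consider the semidefinite constraints
\begin{align}
&\pE[1]=k,\qquad \pE[\hat q_H(u)]\le2\kappa^2k,\tag{P1}\\
&\pE\big[uu^\top\otimes(\hat M_H(u)-I+uu^\top)\big]\succeq-\kappa I,\tag{P2}\\
&\pE[uu^\top]+\textstyle\sum_{v\in\cL}vv^\top\succeq I/(2K^2).\tag{P3}
\end{align}
The intended solution puts unit mass on each missing decoder.

\begin{algorithm}[H]
\caption{Facet recovery}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE data $Y$, probes $H,F$, threshold $\alpha$, penalty $\Lambda$, tolerance $\zeta$, number of trials $T$
\STATE (Whiten) Let $U\in\R^{m\times n}$ and $\sigma_1,\dots,\sigma_n$ be the top left singular vectors and values of $Y$. Set $P=\sqrt{\theta N}\,\mathrm{diag}(\sigma_i)^{-1}U^\top$, $z_\ell=Py_\ell$, and $\cL=\emptyset$.
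\FOR{$k=n,n-1,\dots,1$}
\STATE (Relax) Find a pseudo-measure satisfying (P1)--(P3). Set $R=(I+\pE[uu^\top])^{-1/2}$, and define $\Phi(G)=\pE[(u^\top RGRu)\,uu^\top]$ for $G\in\R^{n\times n}$.
\FOR{at most $T$ trials, stopping once $\cL$ grows}
\STATE (Round) Draw $G_1,G_2$ with independent standard Gaussian entries. Let $g$ be a top unit eigenvector of $R\Phi(G_1)R$. Let $\tilde u$ be $\Phi(G_2)Rg$, normalized.
\STATE (Decode) Give each sample the weight $\omega(z)=(1-|\ip{\tilde u}z|/\alpha)_+$.
\STATE (Update) Minimize $\hat L(u)=\theta^{-1}\hat\E[\omega(z)|\ip uz|+\Lambda\ip uz_-]$ subject to $\ip{\tilde u}u=1$ and $\|u\|\le2$. Let $v$ be the minimizer, normalized.
\STATE (Test) Check that $\hat q_F(v)\le2\tau^2$ and $\hat M_F(v)\succeq I-vv^\top-\tau I$. If so, add $v$ to $\cL$, unless $v$ or $-v$ is within $2\zeta$ of a vector of $\cL$.
\ENDFOR
\ENDFOR
\STATE Let $\hat X$ have rows $v^\top PY$ for $v\in\cL$, with signs making the row sums non-negative.
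\ENSURE $\hat X$ and $\hat A=Y\hat X^\dagger$
\end{algorithmic}
\end{algorithm}

The algorithm aborts if a round adds nothing. The decoding step selects the samples from which a feature appears to be absent, and the update fits a hyperplane through them. Under (\textbf{B1}) we set $\Lambda=0$. Under (\textbf{B2}) the penalty keeps the data on one side of the hyperplane.

\section{Results for a simplified case}\label{sec:simple}

We begin with noiseless data and the following weights.
\begin{itemize}
\item[(\textbf{A2'})] $x_j=\one\{j\in S\}\,g_j$, where the $g_j$ are i.i.d.\ with density $3(1-t)^2$ on $[0,1]$, and $S$ is an independent random subset of $[n]$. For all $i\ne j$,
\[
\Pr[j\in S]\le\theta,\qquad\Pr[j\in S,\ i\notin S]\ge\theta/J,\qquad\Cov(\one_S)\preceq J\theta I.
\]
\end{itemize}
The particular density is chosen only for concreteness.

\begin{thm}[Simplified case]\label{thm:simple}
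For every $J\ge1$ there is a constant $C$ with the following property. Assume (\textbf{A1}), (\textbf{A2'}) and $\nu=0$, and let $\epsilon\in(0,1)$. With $(n/(\theta\epsilon))^C$ samples, Algorithm~\ref{alg:main} runs in polynomial time. With probability at least $0.99$, its output satisfies, after a permutation of the columns,
\[
\hat A=A^*(\Sigma+E),
\]
where $\Sigma$ is diagonal with entries in $[1/C,C]$ and $\|E\|\le\epsilon$.
\end{thm}

\textbf{Remarks.}
Only pairs of features appear in (\textbf{A2'}). Any pairwise independent $S$ with inclusion probability $\theta\le0.99$ qualifies, whatever its higher moments. For $\theta=1/2$, every sample may contain about half of the features, so that no data point is near a vertex or a low-dimensional face.

\subsection{Analysis: intuition}

Take $\theta$ constant and work in the coordinates of $x$. Suppose that $\ip ux=0$ on an event $\mathcal Z$ of constant probability. Let $H$ be a tiny step at zero, so that $H'(0)=1$ while $|H|\le\kappa$. Applying (\textbf{A3}) to $f(x)=H(\ip ux)$ gives roughly
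\[
\sum_ju_j^2\,\big(\E[x_j^2\one_{\mathcal Z}]\big)^2\lesssim\kappa^2.
\]
So the features that carry most of $u$ are absent on $\mathcal Z$. This is to be expected, since a feature that is present has a smooth weight and would smear the atom.

Having an atom does not single out the decoders, because $x_1+x_2$ has one too. However, the samples with $x_1+x_2=0$ span only $n-2$ dimensions. If we also require that the samples in $\mathcal Z$ span all of $u^\perp$, then at most one feature can be absent on $\mathcal Z$, and $u$ must be its decoder. These two requirements are the two halves of \eqref{eq:probe}.

The inequality above has no factor of $n$. A constant $\kappa$ therefore suffices, and so does a polynomial $H$ of constant degree. This is why the relaxation has polynomial size.

\subsection{Analysis: proof sketch}

Let $a_1,\dots,a_n$ be the basis dual to the decoders. The precise inequality is
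\[
\sum_j\ip{a_j}u^2\,\big(w_j^\top M_H(u)w_j\big)^2\le K^2q_H(u),
\]
and the difference of the two sides is a sum of squares (Lemma~\ref{lem:key}).

\textbf{One round.}
Combining this with (P1)--(P3), we find a missing index $j$ for which $\pE[\ip{a_j}u^2uu^\top]$ is close to a positive multiple of $w_jw_j^\top$ (Lemma~\ref{lem:relax}). We do not know $a_j$, but with inverse-polynomial probability a Gaussian matrix is correlated enough with the required direction to stand in for it (Lemma~\ref{lem:round}). Correlated weights give $\pE[uu^\top]$ large eigenvalues that would drown this signal. The matrix $R$ damps them, and the second contraction restores the part of $w_j$ that was damped. The result is within a small constant of $w_j$. From there, the objective of the update grows linearly with the distance to the decoder, so one step gives inverse-polynomial error (Lemma~\ref{lem:update}).

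\textbf{Induction by rounds.}
The same inequality, applied to the fine probe $F$, shows that the test accepts only accurate decoders (Lemma~\ref{lem:test}). Failed trials are therefore harmless, and errors do not accumulate from round to round.

\section{More general results}\label{sec:general}

\paragraph{General weights and adversarial noise.}
The following is our main theorem.

\begin{thm}[Main]\label{thm:main}
For every $K\ge1$ there is $C=\poly(K)$ with the following property. Assume (\textbf{A1})--(\textbf{A3}), one of (\textbf{B1}) and (\textbf{B2}), and (\textbf{N}). Let $\epsilon,\delta\in(0,1)$ and $Q=n/(\theta\epsilon)$, and suppose that $\rho\le Q^{-C}$ and $N\ge Q^C\log(2/\delta)$. Then Algorithm~\ref{alg:main}, with suitable parameters, runs in time $\poly(m,N)$. With probability at least $1-\delta$, after a permutation of the features,
\[
\hat A=A^*(\Sigma+E)+\Delta,\qquad\|E\|\le\epsilon,\qquad\|\Delta\|\le\frac{2K^2\rho}{\sqrt\theta}\,\sigma_{\min}(A^*).
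\]
Here $\Sigma$ is diagonal with $K^{-1/2}\le|\Sigma_{jj}|\le K^{1/2}$, and $\Sigma_{jj}>0$ if $x\ge0$. Moreover, column $\ell$ of $\hat X$ is within $\epsilon$ of $\Sigma^{-1}x^{(\ell)}$ for every $\ell$.
\end{thm}

The sample size depends on neither $m$ nor the condition number of $A^*$. The theorem does not contain that of \cite{LLR16}, which covers discrete weights and tolerates more noise.

\paragraph{Distributions that satisfy the assumptions.}
Call a density $p$ on $[-1,1]$ \emph{$J$-regular} if $p\le J$, the function $t^2p(t)$ is absolutely continuous on $\R$, and $\int((t^2p)')^2/p\le J$. Beta densities with parameters $a\ge1$ and $b>2$ are examples.

\begin{prop}\label{prop:examples}
Let a latent variable with an arbitrary distribution determine a set $S\subseteq[n]$, $J$-regular densities $p_j$ for $j\in S$, and a $C^2$ function $V$ on $[-1,1]^S$ with $|\partial_jV|\le J$ and $\|\nabla^2V\|\le J$. Given the latent variable, let $x$ vanish outside $S$, and let $x_S$ have density proportional to $e^{-V}\prod_{j\in S}p_j(x_j)$. Suppose that $\Cov(x)\preceq J\theta I$. Then the following hold with $K$ depending only on $J$.
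\begin{enumerate}
\item[(1)] If $\Pr[j\in S]\le\theta$ and $\Pr[j\in S,\ i\notin S]\ge\theta/J$ for all $i\ne j$, then $x$ satisfies (\textbf{A2}), (\textbf{A3}) and (\textbf{B1}).
\item[(2)] If $\theta=1$, $S=[n]$, and each $p_j$ is supported on $[0,1]$ and is at least $1/J$ on $[0,1/J]$, then $x$ satisfies (\textbf{A2}), (\textbf{A3}) and (\textbf{B2}).
\item[(3)] The conclusion of (1), or of (2), also holds for a mixture of such distributions with mixing probabilities at least $1/J$.
\end{enumerate}
\end{prop}

The covariance bound is often automatic. In (1), suppose $V=0$ and the $p_j$ have mean zero. Then $\Cov(x)$ is diagonal for \emph{every} distribution of $S$, which gives the dictionary learning result stated in the introduction. In (2), take no latent variable, $p_j=3(1-t)^2$, and any convex $V$ obeying the derivative bounds. The density is then strongly log-concave, so $\Cov(x)\preceq I/2$ by the Brascamp--Lieb inequality.

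Part (3) allows strong correlations. Split the features into two halves. Let each sample pick one half at random, and include its features independently with probability $3/4$ and the others with probability $1/4$. With values as in (\textbf{A2'}), the correlation matrix has an eigenvalue of order $n$, while $K$ is an absolute constant.

\section{Conclusion}

For smooth weights that fill out the facets of the cone, the features can be recovered in polynomial time without independence, separability or a warm start. The exponent of the running time grows with $K$, and the algorithm is not meant to be practical. It remains open whether a simple local method can replace the semidefinite program, and whether the noise levels of \cite{LLR16} can be reached in this generality.

\appendix

\section{Preliminary}

A quantity is called \emph{polynomial} if it is at most $Q^{\poly(K)}$. Linear algebra and Gaussian sampling are taken to be exact.

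\paragraph{Whitened coordinates.}
Applying (\textbf{A3}) to linear functions gives $\E[xx^\top]\succeq\theta K^{-3}I$. Fix any square $B$ with $B\,\E[xx^\top]B^\top=\theta I$, and let $z=Bx$. Then $\|B\|\le K^{3/2}$ and $\|z\|\le K^{3/2}\sqrt n$. By (\textbf{A2}), $\Pr[x_j\ne0]\le K\theta$, so
\[
s_j:=\ip{w_j}z=\lambda_jx_j,\qquad\lambda_j=(\theta/\E[x_j^2])^{1/2}\in[K^{-1/2},K^{1/2}].
\]
Let $(a_j)$ be the basis dual to $(w_j)$. Thus $z=\sum_js_ja_j$, and $u=\sum_j\ip{a_j}uw_j$ for every $u$.

For an index $j$ and a vector $v$, let $v^\perp$ be the projection of $v$ onto $w_j^\perp$. We can write
\begin{equation}\label{eq:split}
\ip vz=\xi+\ip{a_j}v\,s_j,\qquad\E[\xi^2]=\theta\,\|v-\ip{a_j}vw_j\|^2\ge\theta\|v^\perp\|^2,
\end{equation}
where $\xi$ is a linear function of $x_{-j}=(x_i)_{i\ne j}$. Under (\textbf{B1}), rescaling $\xi$ and using $\min\{t^2,1\}\le\min\{t^2,|t|\}$ gives
\begin{equation}\label{eq:facet}
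\E[\one\{x_j=0\}\ip vz^2]\ge\frac\theta K\|v^\perp\|^2,\qquad
\E[\one\{x_j=0\}|\ip vz|]\ge\frac\theta K\|v^\perp\|.
\end{equation}
Under (\textbf{B2}), using also (\textbf{A2}),
\begin{equation}\label{eq:edge}
s_j\text{ given }x_{-j}\text{ has density at least }K^{-2}\text{ on }[0,K^{-2}],\qquad\Pr[s_j\le t]\le K^2t.
\end{equation}

\begin{lem}[Main: Key inequality]\label{lem:key}
Let $H$ be continuously differentiable, and put $\psi_j(u)=\ip{a_j}u\,w_j^\top M_H(u)w_j$. Then $\sum_j\psi_j(u)^2\le K^2q_H(u)$ for all $u$. If $H$ is a polynomial of degree $D$, then $K^2q_H-\sum_j\psi_j^2$ is a sum of squares of polynomials of degree at most $D$.
\end{lem}

\begin{proof}
Let $f_u(x)=H(\ip u{Bx})$. Then $\partial_jf_u=\lambda_j\ip{a_j}uH'(\ip uz)$ and $x_j^2=s_j^2/\lambda_j^2$. Hence $\E[x_j^2\partial_jf_u]=\theta\psi_j(u)/\lambda_j$. By (\textbf{A3}),
\begin{equation}\label{eq:sos}
Kq_H(u)-\sum_j\lambda_j^{-2}\psi_j(u)^2=\theta^{-2}\Big(K\theta\,\E[f_u^2]-\sum_j(\E[x_j^2\partial_jf_u])^2\Big)\ge0.
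\end{equation}
On polynomials $f$ of degree at most $D$, the expression in parentheses is a positive semidefinite quadratic form in the coefficients of $f$. It is thus a sum of squares of linear forms in them. If $H$ has degree $D$, the coefficients of $f_u$ are polynomials in $u$ of degree at most $D$, so \eqref{eq:sos} is a sum of squares. Both claims follow on multiplying by $K$ and adding $\sum_j(K\lambda_j^{-2}-1)\psi_j^2$, whose coefficients are non-negative.
\end{proof}

Taking $H(t)=t$ gives the first bound below. The second follows by inversion, and the third from the first and $\ip{a_j}{w_j}=1$:
\begin{equation}\label{eq:frame}
\sum_ja_ja_j^\top\preceq K^2I,\qquad\sum_jw_jw_j^\top\succeq K^{-2}I,\qquad1\le\|a_j\|\le K.
\end{equation}
Pairing with $a_j$ also shows that $\|w_j\pm w_i\|\ge1/K$ for $i\ne j$.

\begin{lem}[Probes]\label{lem:probe}
For every $\kappa\in(0,1)$ there is a polynomial probe of level $\kappa$ whose degree is between $3$ and $\poly(K/\kappa)$. For every $\tau\in(0,1)$ there is a probe $F$ of level $\tau$ with $|F|,|F'|,|F''|\le\poly(K/\tau)$ on $\R$. They depend only on $K$, the level, and which boundary condition holds.
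\end{lem}

\begin{proof}
Assume (\textbf{B1}). Suppose $H(0)=0$, $H'(0)=K$, and $H'\ge0$ on $[-\sqrt K,\sqrt K]$. Then \eqref{eq:facet} gives $M_H(w_j)\succeq I-w_jw_j^\top$. Also $q_H(w_j)\le K\max_{|t|\le\sqrt K}H(t)^2$. We use
\[
H(t)=K\int_0^t(1-r^2/K)^d\,dr,\qquad F(t)=Kb\tanh(t/b).
\]
On this interval $|H|\le K\sqrt{K/d}$ and $|F|\le Kb$, so it suffices to take $d$ large and $b$ small.

Assume (\textbf{B2}). Suppose $H'\ge0$ on $[0,\sqrt K]$ and $H'\ge4K^2/b$ on $[0,b]$, where $b\le K^{-2}$. For all real $\xi,c$ we have $\int_0^b(\xi+ct)^2dt\ge b\xi^2/4$. Conditioning on $x_{-j}$ and using \eqref{eq:split} and \eqref{eq:edge}, we get $v^\top M_H(w_j)v\ge\E[\xi^2]\ge\|v^\perp\|^2$. Both
\[
H(t)=-16K^2(1-t/\sqrt K)^d\ \ \text{with }b=\frac{\sqrt K}{2d},\qquad\text{and}\qquad F(t)=-\frac{24K^2}{1+e^{t/b}}
\]
meet the conditions on the derivative. Both are at most $24K^2e^{-t/(2b)}$ in absolute value on $[0,\sqrt K]$. By \eqref{eq:edge}, $\E[e^{-s_j/b}]\le K^2b$, so $q(w_j)\le576K^6b$ for either function. Again take $b$ small.
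\end{proof}

\paragraph{Parameters.}
We fix, in this order,
\[
\alpha=\frac1{64K^6},\quad\eta=\frac{\alpha^2}{16K^3},\quad e_0=\frac\eta{144K^6},\quad\kappa=\Big(\frac{e_0}{14K^2}\Big)^2,\quad\zeta=\frac{\epsilon\theta}{16K^4n},\quad\tau=\frac{\zeta^2}{8K\sqrt n},
\]
and take $H$ and $F$ from Lemma~\ref{lem:probe}. The maps $q_F(v)$ and $M_F(v)+vv^\top$ have polynomial Lipschitz constants on the unit ball. Choose an inverse-polynomial $\zeta'\le\zeta$ such that each changes by at most $\tau^2/2$ when $v$ moves by $\zeta'$. Set $\Lambda=0$ under (\textbf{B1}) and $\Lambda=256K^6/(\alpha\zeta')$ under (\textbf{B2}). Finally, $\gamma$ is an inverse polynomial, small enough in terms of all of these. Let $L$ be the population version of $\hat L$, and let $X$ have columns $x^{(\ell)}$.

\begin{lem}[Estimation]\label{lem:est}
Suppose $1/\rho$ and $N/\log(2/\delta)$ exceed a suitable polynomial. With probability at least $1-\delta/2$, we have $XX^\top/N\succeq\E[xx^\top]/2$, and $B$ can be chosen so that the following hold.
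\begin{enumerate}
\item[(1)] $\|z_\ell-Bx^{(\ell)}\|\le\gamma$ for all $\ell$.
\item[(2)] All coefficients of the polynomials $\hat q_H-q_H$ and $\hat M_H-M_H$ are at most $\gamma$ in absolute value.
\item[(3)] $|\hat q_F(v)-q_F(v)|$, $\|\hat M_F(v)-M_F(v)\|$ and $|\hat L(u)-L(u)|$ are at most $\gamma$, for all unit $v,\tilde u$ and all $\|u\|\le2$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\gamma'$ be a much smaller inverse polynomial. By Hoeffding's inequality and $\E[xx^\top]\succeq\theta K^{-3}I$, the matrix $XX^\top/N$ lies between $(1\pm\gamma')\E[xx^\top]$ with probability at least $1-\delta/4$. Then
\[
\sigma_n(Y)\ge\sigma_{\min}(A^*)\big(\sigma_n(X)-\rho\sqrt N\big)\ge\sigma_{\min}(A^*)\frac{\sqrt{\theta N}}{2K^{3/2}},
\]
so $\|P\nu_\ell\|\le2K^{3/2}\rho$. All singular values of $PY/\sqrt N$ equal $\sqrt\theta$. Those of $PA^*X/\sqrt N$ are therefore within $2K^{3/2}\rho$ of $\sqrt\theta$. Hence $\Gamma=\theta^{-1}PA^*\E[xx^\top](PA^*)^\top$ satisfies $\|\Gamma-I\|=O(\gamma'+K^{3/2}\rho/\sqrt\theta)$. Take $B=\Gamma^{-1/2}PA^*$. Then
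\[
z_\ell-Bx^{(\ell)}=(\Gamma^{1/2}-I)Bx^{(\ell)}+P\nu_\ell,
\]
which can be made smaller than any given inverse polynomial. This proves (1).

Each scalar entry in (2) and (3) is an average of a function of $z$ and of the parameters $u,v,\tilde u$. For $\|z\|\le K^{3/2}\sqrt n+1$, these functions and their Lipschitz constants are polynomially bounded. So we may replace $z_\ell$ by $Bx^{(\ell)}$ at negligible cost. Now apply Hoeffding's inequality on an inverse-polynomial net of the tuples $(B,u,v,\tilde u)$ with $\|B\|\le K^{3/2}$. The logarithm of the size of the net is polynomial, so a union bound gives (2) and (3) for all such $B$ at once, with probability at least $1-\delta/4$.
\end{proof}

\paragraph{Pseudo-measures.}
Positivity gives the Cauchy--Schwarz inequality $\pE[pp']^2\le\pE[p^2]\pE[p'^2]$ for degrees at most $D$. For a monomial $p$ of degree less than $D$ we have $\pE[p^2u_i^2]\le\pE[p^2\|u\|^2]=\pE[p^2]$. By induction and Cauchy--Schwarz, $|\pE[p]|\le\pE[1]$ for every monomial $p$. So if $\pE[1]\le n$ and $\gamma$ is small enough, removing the hats in (P1) and (P2) changes their left sides by at most $\kappa^2/2$ in norm.

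We also use the following bound \cite[Theorem 4.1.1]{Tro15}. For symmetric $n\times n$ matrices $C_i$ and independent standard Gaussians $t_i$,
\begin{equation}\label{eq:tropp}
\E\Big\|\sum_it_iC_i\Big\|\le\Big(2\log(2n)\,\Big\|\sum_iC_i^2\Big\|\Big)^{1/2}.
\end{equation}

\section{Proofs for main algorithm: Facet recovery}

Throughout, we assume the conclusions of Lemma~\ref{lem:est}.

\subsection{Analysis of one round}

Call $\cL$ \emph{valid} if each of its vectors is within $\zeta$ of some $\pm w_i$, with distinct indices $i$. Let $\cU$ be the set of the $k$ remaining indices.

\begin{lem}[Main: Relaxation]\label{lem:relax}
Let $\cL$ be valid and $k\ge1$. Then (P1)--(P3) are feasible. For every feasible $\pE$ there is $j\in\cU$ such that $\pi_j=\pE[\ip{a_j}u^2]$ satisfies
\[
\frac1{4K^2}\le\pi_j\le2K^2,\qquad\big\|\pE[\ip{a_j}u^2uu^\top]-\pi_jw_jw_j^\top\big\|\le7K^2\sqrt\kappa=\frac{e_0}2.
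\]
\end{lem}

\begin{proof}
The measure $\pE[p]=\sum_{i\in\cU}p(w_i)$ satisfies (P1) and (P2) by \eqref{eq:probe}. By \eqref{eq:frame}, the left side of (P3) is at least $(K^{-2}-2n\zeta)I$, so (P3) holds too.

Now let $\pE$ be feasible. Lemma~\ref{lem:key}, (P1) and \eqref{eq:frame} give
\[
\sum_j\pE[\psi_j^2]\le3K^2\kappa^2k,\qquad\sum_j\pi_j\le K^2k.
\]
All terms are non-negative. Averaging $\pE[\psi_j^2]/(3K^2\kappa^2)+\pi_j/K^2$ over $\cU$, we find $j\in\cU$ with $\pE[\psi_j^2]\le6K^2\kappa^2$ and $\pi_j\le2K^2$. Each $v\in\cL$ has $|\ip{a_j}v|\le\zeta\|a_j\|$. So (P3) gives
\[
\pi_j\ge\|a_j\|^2\Big(\frac1{2K^2}-n\zeta^2\Big)\ge\frac1{4K^2}.
\]
Evaluate the quadratic form in (P2) at $a_j\otimes w_j$, and apply Cauchy--Schwarz:
\[
e:=\pE\big[\ip{a_j}u^2(1-\ip{w_j}u^2)\big]\le\pE[\ip{a_j}u\,\psi_j]+2\kappa K^2\le(\sqrt{12}+2)K^2\kappa\le6K^2\kappa.
\]
The matrix $\pE[\ip{a_j}u^2uu^\top]$ is positive semidefinite and has trace $\pi_j$. Split it into blocks along $w_j$ and $w_j^\perp$. The first diagonal block is $\pi_j-e$ and the second has trace $e$, so the off-diagonal block has norm at most $\sqrt{\pi_je}$. Its distance from $\pi_jw_jw_j^\top$ is therefore at most $e+\sqrt{\pi_je}\le2\sqrt{\pi_je}\le7K^2\sqrt\kappa$.
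\end{proof}

The program has $n^{O(D)}$ bounded variables, and the solution above satisfies the inequalities in (P1)--(P3) with slack. Mixing it with a little of the uniform measure on the sphere gives a point at inverse-polynomial depth inside the feasible set, relative to the equality constraints. The ellipsoid method therefore finds a feasible point in polynomial time.

\begin{lem}[Main: Rounding]\label{lem:round}
For the index $j$ of Lemma~\ref{lem:relax}, a trial gives $\|\tilde u-w_j\|\le\eta$ with probability at least $n^{-\poly(K)}$.
\end{lem}

\begin{proof}
Write $r=Ru$. Then $\|R\|\le1$ and $\pE[rr^\top]\preceq I$. We first show that for $d\in\{2,3\}$ and every polynomial $h$ of degree at most $3$,
\begin{equation}\label{eq:bessel}
\big\|\pE[h\,r^{\otimes d}]\big\|_F^2\le\pE[h^2].
\end{equation}
Let $Z$ be a tensor with $\|Z\|_F=1$. Then $\ip Z{r^{\otimes d}}=\ip{Z'r}{u^{\otimes(d-1)}}$ for an $n^{d-1}\times n$ matrix $Z'$ with $\|Z'\|_F\le1$. By Lagrange's identity, $\|Z'r\|^2\|u\|^{2(d-1)}-\ip{Z'r}{u^{\otimes(d-1)}}^2$ is a sum of squares. Hence $\pE[\ip Z{r^{\otimes d}}^2]\le\pE[\|Z'r\|^2]\le1$, and \eqref{eq:bessel} follows by Cauchy--Schwarz.

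\textbf{The signal.}
Let $c=R^{-1}a_j$ and $G_*=cc^\top/\|c\|^2$. We have $\|c\|^2=\|a_j\|^2+\pi_j\in[1,3K^2]$ and $\ip cr=\ip{a_j}u$. By Lemma~\ref{lem:relax},
\[
\|\Phi(G_*)-\beta w_jw_j^\top\|\le\frac{e_0}2,\qquad\beta=\frac{\pi_j}{\|c\|^2}\ge\frac1{12K^4}.
\]
Since $\ip c{Rw_j}=1$, we also have $\|Rw_j\|^2\ge1/(3K^2)$. Write $G_i=t_iG_*+G_i'$, where $t_i=\ip{G_i}{G_*}$ is a standard Gaussian independent of $G_i'$.

\textbf{The first contraction.}
We have $R\Phi(G)R=\sum_{i,l}G_{il}C_{il}$ with $C_{il}=\pE[r_ir_l\,rr^\top]$. For unit $v$, \eqref{eq:bessel} gives
\[
\sum_{i,l}\|C_{il}v\|^2=\big\|\pE[\ip vr\,r^{\otimes3}]\big\|_F^2\le1.
\]
By \eqref{eq:tropp}, $\E\|R\Phi(G_1)R\|\le\sqrt{2\log(2n)}$. By Jensen's inequality the same bound holds for $G_1'$. So, with probability at least $n^{-\poly(K)}$,
\[
\|R\Phi(G_1')R\|\le2\sqrt{2\log(2n)}\quad\text{and}\quad t_1\ge\frac4{e_0}\sqrt{2\log(2n)}.
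\]
Then $R\Phi(G_1)R/t_1$ is within $e_0$ of $\beta(Rw_j)(Rw_j)^\top$. The latter has norm at least $1/(36K^6)\ge4e_0$. The top eigenvector therefore satisfies $\ip g{Rw_j}^2\ge\|Rw_j\|^2/2$, and so $|\ip g{Rw_j}|\ge1/(3K)$.

\textbf{The second contraction.}
Fix such a $g$. It is independent of $G_2$. By \eqref{eq:bessel},
\[
\E\|\Phi(G_2')Rg\|^2\le\E\|\Phi(G_2)Rg\|^2=\sum_i\big\|\pE[u_i\ip gr\,r^{\otimes2}]\big\|_F^2\le\pE[\ip gr^2]\le1.
\]
With probability at least $e^{-\poly(K)}$, we have $\|\Phi(G_2')Rg\|\le2$ and $|t_2|\ge4/e_0$, and $t_2$ has the sign of $\ip g{Rw_j}$. Then $\Phi(G_2)Rg/|t_2|$ is within $e_0$ of $\beta|\ip g{Rw_j}|\,w_j$, a vector of length at least $1/(36K^5)$. After normalization the error is at most $72K^5e_0\le\eta$.
\end{proof}

\begin{lem}[Main: Decoding and update]\label{lem:update}
If $\|\tilde u-w_j\|\le\eta$, the update returns $v$ with $\|v-w_j\|\le\zeta'$. This remains true if $\hat L$ is minimized only up to an additive $\gamma$.
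\end{lem}

\begin{proof}
The vector $u^*=w_j/\ip{\tilde u}{w_j}$ is feasible and has norm at least $1$. Let $u$ be the computed minimizer and $h=u-u^*$. Then $L(u)-L(u^*)\le3\gamma$, and it suffices to show that $\|h\|\le\zeta'/2$. Since $h\perp\tilde u$, we have $|\ip h{w_j}|\le\eta\|h\|$, so $\|h^\perp\|\ge\|h\|/2$. The ideal sample weight $\omega_0=(1-|s_j|/\alpha)_+$ satisfies
\begin{equation}\label{eq:omega}
\E[(\omega-\omega_0)^2]\le\E[\ip{\tilde u-w_j}z^2]/\alpha^2\le\theta\eta^2/\alpha^2.
\end{equation}

\textbf{Exact zeros.}
Let $\chi=\one\{x_j=0\}$. The difference $|\ip uz|-|\ip{u^*}z|$ equals $|\ip hz|$ when $\chi=1$, and is always at least $-|\ip hz|$. By \eqref{eq:facet} and Cauchy--Schwarz,
\[
L(u)-L(u^*)\ge\theta^{-1}\E\big[(\chi-|\omega-\chi|)\,|\ip hz|\big]\ge\|h\|\Big(\frac1{2K}-\sqrt{\E[(\omega-\chi)^2]/\theta}\Big).
\]
By (\textbf{A2}), $\E[(\omega_0-\chi)^2]\le\Pr[0<|x_j|\le\alpha\sqrt K]\le\theta/(8K)^2$. Together with \eqref{eq:omega}, this bounds the square root by $1/(4K)$. Hence $\|h\|\le12K\gamma\le\zeta'/2$.

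\textbf{Hard edges.}
Now $\theta=1$ and $\ip{u^*}z\ge0$, so
\[
L(u)-L(u^*)\ge\E[\omega\ip hz]+\Lambda\,\E[\ip uz_-].
\]
Write $\ip hz=\xi+\ip{a_j}hs_j$ as in \eqref{eq:split}. By (\textbf{B2}), $\E|\xi|\ge\|h\|/(2K)$. By \eqref{eq:edge}, $\E[\omega_0\mid x_{-j}]\ge\alpha/(2K^2)$ and $\E[\omega_0s_j]\le K^2\alpha^2$. Using \eqref{eq:omega} and $\xi=|\xi|-2\xi_-$, we obtain
\[
\E[\omega\ip hz]\ge\|h\|\Big(\frac\alpha{4K^3}-K^3\alpha^2-\frac\eta\alpha\Big)-2\E[\xi_-]\ge\frac{\alpha\|h\|}{8K^3}-2\E[\xi_-].
\]
The penalty pays for the last term. Indeed $\ip uz=\xi+\ip{a_j}us_j$ with $|\ip{a_j}u|\le2K$. Put $b=2K^2/\Lambda\le K^{-2}$. By \eqref{eq:edge},
\[
\Lambda\,\E[\ip uz_-]\ge\Lambda\,\E\big[\one\{s_j\le b\}(\xi_--2Kb)_+\big]\ge2\E[\xi_-]-4Kb.
\]
Adding the two bounds gives $\alpha\|h\|/(8K^3)\le3\gamma+8K^3/\Lambda$. By the choice of $\Lambda$, we get $\|h\|\le24K^3\gamma/\alpha+\zeta'/4\le\zeta'/2$.
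\end{proof}

\begin{lem}[Main: Test]\label{lem:test}
A unit vector within $\zeta'$ of some $w_j$ satisfies both inequalities of the test. Conversely, a unit vector that satisfies them is within $\zeta$ of some $\pm w_j$.
\end{lem}

\begin{proof}
Take $\gamma\le\tau^2/2$. The first claim follows from \eqref{eq:probe} for $F$, the choice of $\zeta'$, and Lemma~\ref{lem:est}.

If $v$ passes, then $q_F(v)\le3\tau^2$ and $M_F(v)\succeq I-vv^\top-2\tau I$. Since $v=\sum_j\ip{a_j}vw_j$ is a unit vector, $\sum_j\ip{a_j}v^2\ge1/n$. By Lemma~\ref{lem:key} for $F$, some $j$ therefore has $w_j^\top M_F(v)w_j\le2K\tau\sqrt n$. For this $j$ we get $1-\ip v{w_j}^2\le4K\tau\sqrt n$, and so $\min_\pm\|v\pm w_j\|^2\le8K\tau\sqrt n=\zeta^2$.
\end{proof}

\subsection{Putting things together}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Distinct decoders are at least $1/K>4\zeta$ apart, even up to sign. By Lemma~\ref{lem:test}, a vector that passes the test is added exactly when its index is missing, and $\cL$ stays valid. By Lemmas~\ref{lem:relax}--\ref{lem:test}, each trial adds a vector with probability at least $n^{-\poly(K)}$. With $T=n^{\poly(K)}\log(2n/\delta)$, all $n$ rounds succeed except with probability $\delta/2$. Lemma~\ref{lem:est} fails with probability at most $\delta/2$ as well. Every step takes polynomial time.

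Order $\cL$ by index and, for the moment, choose signs so that its $j$-th vector is near $w_j$. Let $\Sigma=\mathrm{diag}(\lambda_j)^{-1}$. Then $\hat X=\Sigma^{-1}X+E_0$, where each column of $E_0$ has norm at most
\[
\sqrt n\,\zeta\cdot K^{3/2}\sqrt n+\sqrt n\,\gamma\le2K^{3/2}n\zeta=\frac{\epsilon\theta}{8K^{5/2}}.
\]
This proves the claim about $\hat X$. Since $\sigma_n(\Sigma^{-1}X)\ge\sqrt{\theta N/2}/K^2$, we get $\sigma_n(\hat X)\ge\sqrt{\theta N}/(2K^2)$. Let $\mathcal N$ have columns $\nu_\ell$. Then $Y=A^*\Sigma(\hat X-E_0)+\mathcal N$, so
\[
\hat A=A^*\big(\Sigma-\Sigma E_0\hat X^\dagger\big)+\mathcal N\hat X^\dagger.
\]
Here $\|\Sigma E_0\hat X^\dagger\|\le\epsilon$ and $\|\mathcal N\hat X^\dagger\|\le2K^2\rho\,\sigma_{\min}(A^*)/\sqrt\theta$.

Changing the sign of a row of $\hat X$ changes the sign of a column of $\hat A$, which affects none of these bounds. If $x\ge0$, then $x_j\ge x_j^2$, so row $j$ of $\Sigma^{-1}X$ has mean at least $\theta/(2K^{3/2})$. This exceeds the entries of $E_0$. The algorithm then picks the signs used above, and $\Sigma_{jj}>0$.
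\end{proof}

\section{Results for concrete weight distributions}

\begin{lem}[Spread from pairwise statistics]\label{lem:spread}
Assume (\textbf{A2}), (\textbf{A3}) and $\Cov(x)\preceq K\theta I$. Let $\xi=\ip vx$ have $\E[\xi^2]=\theta$. Then
\[
\E[\chi\min\{\xi^2,1\}]\ge\frac\theta{400K^6}
\]
in each of the following cases: (a) $\chi=1$; (b) $\chi=\one\{x_i=0\}$, $v_i=0$, and $\E[\chi x_j^2]\ge\theta/K$ for all $j\ne i$.
\end{lem}

\begin{proof}
Let $\mu$ be the left side, and suppose that $\mu<\theta/(400K^6)$. In case (a), apply (\textbf{A3}) to $\tanh\xi$. In case (b), apply it to $e^{-tx_i^2}\tanh\xi$, drop the term $j=i$, and let $t\to\infty$. Since $\tanh^2\xi\le\min\{\xi^2,1\}$, both cases give
\[
\sum_jv_j^2\big(\E[\chi x_j^2(1-\tanh^2\xi)]\big)^2\le K\theta\mu.
\]
Whenever $v_j\ne0$, the expectation is at least $\theta/K-\mu\ge\theta/(2K)$. Thus $\|v\|^2\le4K^3\mu/\theta$, and $\mathrm{Var}(\xi)\le\theta/(100K^2)$. It follows that $(\E\xi)^2\ge0.99\theta$. Chebyshev's inequality then gives $\Pr[|\xi|<\sqrt\theta/2]\le1/(24K^2)$.

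In both cases $\E\chi\ge\max\{\theta/K,\,1-K\theta\}\ge1/(2K^2)$. Hence
\[
\mu\ge\frac\theta4\Big(\frac1{2K^2}-\frac1{24K^2}\Big),
\]
a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:examples}]
Let $\E'$ be the expectation given the latent variable, and let $J'=Je^{2J}$. For $j\in S$, the density of $x_j$ given the latent variable and $x_{-j}$ is within a factor $e^{2J}$ of $p_j$. It is thus at most $J'$, and $\E'[x_j^2]\ge1/(12J'^2)$. This gives (\textbf{A2}) in both (1) and (2). In (1) it also gives $\E[\one\{x_i=0\}x_j^2]\ge\theta/(12JJ'^2)$, and in (2) it gives the lower bound on the density in (\textbf{B2}).

For (\textbf{A3}), define $\phi_j=0$ for $j\notin S$, and
\[
\phi_j=x_j^2\,\partial_jV(x_S)-\frac{(t^2p_j)'(x_j)}{p_j(x_j)}\qquad\text{for }j\in S.
\]
Integration by parts in $x_j$ gives $\E'[x_j^2\partial_jf]=\E'[\phi_jf]$. We have $\E'[\phi_j^2]\le2J^2+2J'$. For distinct $j,l\in S$, the same integration by parts gives $\E'[\phi_j\phi_l]=\E'[x_j^2x_l^2\,\partial_j\partial_lV]$. Using $\|\nabla^2V\|\le J$, for every vector $d$,
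\[
\E'\Big[\Big(\sum_jd_j\phi_j\Big)^2\Big]\le(2J^2+2J'+2J)\sum_{j\in S}d_j^2.
\]
Averaging over the latent variable bounds the right side by $K\theta\|d\|^2$. Take $d_j=\E[\phi_jf]$. Then
\[
\|d\|^2=\E\Big[f\sum_jd_j\phi_j\Big]\le\|d\|\sqrt{K\theta\,\E[f^2]},
\]
which is (\textbf{A3}). After enlarging $K$, case (b) of Lemma~\ref{lem:spread} gives (\textbf{B1}), and case (a) gives the last condition of (\textbf{B2}). This proves (1) and (2).

For (3), assumption (\textbf{A2}) and the lower bound on the conditional density are preserved by every mixture. So is (\textbf{A3}), by Jensen's inequality. For a given $v$, some component has $\E\ip vx^2$ at least as large as the mixture does. That component has probability at least $1/J$, and $\min\{t^2,1\}$ is non-decreasing in $|t|$. The remaining conditions therefore hold with $JK$ in place of $K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:simple}]
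The density $3(1-t)^2$ is $O(1)$-regular. Under (\textbf{A2'}),
\[
\Cov(x)=(\E g_1)^2\,\Cov(\one_S)+\mathrm{Var}(g_1)\,\mathrm{diag}(\Pr[j\in S])\preceq(J+1)\theta I.
\]
Apply Proposition~\ref{prop:examples}(1) with $V=0$, and then Theorem~\ref{thm:main} with $\rho=0$.
\end{proof}

\end{document}
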